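# The limits of pooled calibration for the learning rate in Generalised Bayesian Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Liu and Nicholls (2025) infer the learning rate of a power posterior from the joint predictive density of held-out data. In regular parametric models this *pooled* calibration targets the rate that gives the pseudo-true parameter its highest posterior density. We ask how far this extends to arbitrary parameter spaces. We assume a light-tailed envelope for the log-likelihood ratios, a well-separated pseudo-true parameter in the support of the prior, and a hyperprior density bounded above and below on an interval $[0,\eta_{\max}]$ containing 1. The target rate then always gives a consistent posterior. However, the pooled posterior has the limit found by Lee et al. if and only if ordinary Bayes is already consistent. Our main result is a lower bound for every such model in which Bayes loses the pseudo-true parameter exponentially fast. With $n$ training and $J\gg\log n$ calibration points, the pooled-loss minimiser gives an inconsistent training-data posterior, and the pooled posterior puts vanishing mass on the rates that would be consistent. In an example, taking the posterior mean and refitting on all the data also fails. Tempering the calibration likelihood restores consistency throughout the class.

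**Keywords:** Generalised Bayesian inference; learning rate; posterior consistency; misspecification.

## 1 Introduction

A power posterior updates a prior $\pi$ using data $\mathbf x=(x_1,\dots,x_n)$ and a learning rate $\eta$:
$$\pi_\eta(d\phi\mid\mathbf x)\propto p(\mathbf x\mid\phi)^\eta\,\pi(d\phi).\tag{1}$$
One of the main reasons for introducing $\eta$ is that ordinary Bayes, $\eta=1$, can be inconsistent. It may abandon the pseudo-true parameter $\tilde\phi$ even when the prior has an atom there (Grünwald and Langford, 2007). A smaller rate repairs this, but how small it must be depends on the unknown data distribution.

Lee, Liu and Nicholls (2025) give $\eta$ a posterior of its own, based on calibration data $\mathbf y=(y_1,\dots,y_J)$. For parameter estimation they propose the *pooled* posterior, whose likelihood is the joint predictive density $p_\eta(\mathbf y\mid\mathbf x)$. Their Corollary 1 and Theorem 1 concern $J\to\infty$ with $\mathbf x$ fixed. The pooled posterior becomes proportional to the hyperprior times $\pi_\eta(\tilde\phi\mid\mathbf x)$, and the pooled-loss minimiser converges to the rate that maximises $\pi_\eta(\tilde\phi\mid\mathbf x)$. Both results rest on a Laplace approximation, so they do not address the models in which a learning rate is needed for consistency.

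We show that, within a broad class, the method does not extend to those models. Under Assumption 1 below we prove the following.

1. The rate that pooled calibration aims at always gives a consistent posterior (Theorem 1).
2. The pooled posterior has the limit found by Lee et al. exactly when Bayes is consistent (Theorem 2).
3. In *every* model in which Bayes loses $\tilde\phi$ exponentially fast, pooled calibration avoids the rates at which (1) is consistent. This holds for all splits with $J/\log n\to\infty$, and also when $\mathbf y$ is scored in sufficiently long blocks (Theorem 3).
4. Raising the calibration likelihood to a slowly vanishing power removes the obstruction (Theorem 4).

Section 2 gives the setting, an example, related work and the theorems. Section 3 treats refitting and well-specified models through examples, and Section 4 discusses limitations. Proofs are in the appendices.

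## 2 Pooled calibration without parametric regularity

Let the $x_i$, the $y_j$ and a generic observation $Z$ be independent draws from $p^*$. The parameter $\phi$ ranges over any measurable space, the model is jointly measurable, and the prior $\pi$ is proper. None of these depends on $n$ or $J$. Put
$$\Delta(\phi,z)=\log\frac{p(z\mid\tilde\phi)}{p(z\mid\phi)},\qquad L(\phi)=E\,\Delta(\phi,Z)\ge0,\qquad d(\phi)=\{E\,\Delta(\phi,Z)^2\}^{1/2}.$$
Thus $L$ is the excess risk and $d$ is a distance from $\tilde\phi$. We write $\Delta_{\mathbf x}(\phi)=\sum_i\Delta(\phi,x_i)$, $Q[f]=\int f\,dQ$ and $\pi_\eta=\pi_\eta(\cdot\mid\mathbf x)$. The abbreviation "whp" means with probability tending to one.

**Assumption 1.**

- (i) $|\Delta(\phi,z)|\le\bar\Delta(z)$ for all $\phi$ and $z$, where $Ee^{u\bar\Delta(Z)}<\infty$ for every $u>0$.
- (ii) $\pi\{L\le\epsilon\}>0$ for every $\epsilon>0$.
- (iii) $\inf\{L(\phi):d(\phi)>\epsilon\}>0$ for every $\epsilon>0$.
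- (iv) The rate ranges over $[0,\eta_{\max}]$ with $1\le\eta_{\max}<\infty$. Its prior density $\rho$ is bounded above and away from zero there.

There is no condition on smoothness, dimension or entropy. Condition (i) covers binary regression with probabilities bounded away from 0 and 1. It also covers Gaussian regression with fixed variance, uniformly bounded regression functions and sub-Gaussian responses.

**The target.** Let
$$F(\eta)=\log\pi[e^{-\eta\Delta_{\mathbf x}}].$$
The density of $\pi_\eta$ relative to $\pi$ equals $e^{-F(\eta)}$ at $\tilde\phi$. So $F$ is the pooled risk of Lee et al., up to a constant. Their target and their limiting posterior are
$$\tilde\eta=\arg\min_\eta F(\eta),\qquad \rho_\infty(\eta)\propto\rho(\eta)e^{-F(\eta)}.\tag{2}$$

**The calibration posterior.** Divide $\mathbf y$ into $K$ blocks $\mathbf y^1,\dots,\mathbf y^K$ of size $m$, so that $J=Km$, and set
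$$\rho_{(K,m)}(\eta)\propto\rho(\eta)\prod_{k=1}^Kp_\eta(\mathbf y^k\mid\mathbf x),\qquad p_\eta(\mathbf y^k\mid\mathbf x)=\int p(\mathbf y^k\mid\phi)\,\pi_\eta(d\phi).\tag{3}$$
Let $\bar\eta_{(K,m)}$ maximise the product in (3). Ties, here and in (2), go to the smallest rate. Pooled calibration is the case $(1,J)$, and product calibration is $(J,1)$. Lee et al. suggest intermediate block sizes in their discussion.

**Safety.** The estimation error at rate $\eta$ is
$$\operatorname{err}(\eta)=\pi_\eta[d].$$
Borrowing a term from Grünwald (2012), we call a data-dependent distribution $\rho_n$ of rates *safe* if $\int\operatorname{err}\,d\rho_n\to0$ in probability as $n\to\infty$. A single rate is safe if the point mass at it is. We say that Bayes

- is *consistent* if $\eta=1$ is safe;
- *fails* if $\pi_1\{d\le\epsilon_0\}\to0$ in probability for some $\epsilon_0>0$;
- *fails exponentially* if $\pi_1\{d\le\epsilon_0\}\le e^{-cn}$ whp for some $\epsilon_0,c>0$.

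### 2.1 A simple example

Let $z=(u,v)$ be uniform on $[0,1)\times\{-1,1\}$, and take all densities relative to this true distribution. Fix $0<a<b<1$. With probability $1/2$ the prior selects
$$p(z\mid\tilde\phi)=1+av.$$
Otherwise it draws a level $j\ge1$ with probability $1/\{j(j+1)\}$ and selects the *rough* density $1+b\,\sigma(u)v$. Here $\sigma$ takes independent random signs on the dyadic intervals of length $2^{-j}$. Every rough density has $L=\frac12\log\{(1-a^2)/(1-b^2)\}>0$, so Assumption 1(i)–(iii) hold. Define
$$\Lambda(\eta)=\tfrac12\{(1+b)^\eta+(1-b)^\eta\},\qquad\kappa=-\tfrac12\log(1-a^2),\qquad h(\eta)=\log\Lambda(\eta)+\kappa\eta.$$
Appendix C shows that the posterior odds against $\tilde\phi$ at a fixed rate are
$$\exp\{nh(\eta)+O_p(\sqrt n)\}.\tag{4}$$
The function $h$ is strictly convex, with $h(0)=0$, $h'(0)<0$ and $h(1)>0$. It therefore has one root $\eta_c\in(0,1)$, which can be placed anywhere in that interval by varying $a$. Every fixed $\eta\in(0,\eta_c)$ is safe, and Bayes fails exponentially.

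Take $\eta_c=0.99$ and a uniform hyperprior on $[0,1]$. A rate drawn without looking at the calibration data is then safe 99% of the time. Proposition 1 shows that, at any fixed split ratio, the pooled posterior concentrates on the remaining 1%.

### 2.2 Related literature

Priors on random step functions are a classical source of inconsistency. Our examples adapt those of Diaconis and Freedman (1993), Barron, Schervish and Wasserman (1999) and Grünwald and Langford (2007). Consistency of tempered posteriors goes back to Walker and Hjort (2001) and Zhang (2006). The change-of-measure inequalities we use are standard in that work and in PAC-Bayesian theory (McAllester, 1999).

The closest antecedent of Theorem 3 is Grünwald and van Ommen (2017). They attribute the failure of Bayes to *hypercompression*, in which a mixture of poor parameters predicts better than $\tilde\phi$. They also find in a regression simulation that cross-validating the predictive log score chooses $\eta$ badly. Their explanation applies to single observations, for which a consistent posterior predicts like $\tilde\phi$. It does not settle the pooled case, because the predictive density of a long block can be dominated by an exponentially small tail of a consistent posterior. To our knowledge, pooled calibration has not previously been shown to be unsafe, either in an example or throughout a class of models.

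McLatchie et al. (2024) show that the rate has a vanishing effect on prediction when the posterior concentrates. Ray, Avella Medina and Rush (2026) study data-driven rates in parametric models, and Mildner (2026) studies given sequences of rates in infinite dimensions. Le (2026) finds a degeneracy in a different selector, based on posterior predictive checks. Lee et al. note that their pooled posterior is also the posterior for the exponent of a normalised power prior, which Shen et al. (2024) analyse in generalised linear models.

### 2.3 Asymptotic results

#### 2.3.1 The target is safe

Put $D_t(\phi)=-\log Ee^{-t\Delta(\phi,Z)}$ and $\Gamma_n=-\min_\eta F(\eta)$.

**Theorem 1 (Safety of the target).** *Under Assumption 1, for every $n$ and every $t\in(0,\eta_{\max}]$,*
$$E\,\pi_{\tilde\eta}[D_t]\le E\,\Gamma_n/n.\tag{5}$$
*Moreover $E\,\Gamma_n=o(n)$, and both $\tilde\eta$ and $\rho_\infty$ are safe.*

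If the prior has an atom at $\tilde\phi$, then $\Gamma_n\le-\log\pi\{\tilde\phi\}$. The single rate $\tilde\eta$ then satisfies, for all $t$ at once, the prior-mass bound that Zhang (2006) obtains for the posterior with rate $t$. At an interior optimum, $F'(\tilde\eta)=0$ says that the posterior fits the training data exactly as well as $\tilde\phi$ does. This is a form of Morozov's (1966) discrepancy principle.

#### 2.3.2 The limit for fixed training data

**Theorem 2 (Validity of the pooled limit).** *Suppose Assumption 1 holds, and fix any $n\ge1$. As $J\to\infty$,*
$$\|\rho_{(1,J)}-\rho_\infty\|_{TV}\to0\quad\text{in probability over }(\mathbf x,\mathbf y)$$
*if and only if Bayes is consistent. In that case there is a sequence $J_0(n)$ such that $\bar\eta_{(1,J)}$ and $\rho_{(1,J)}$ are safe whenever $J\ge J_0(n)$.*

Within this class, consistency of Bayes is therefore the weakest condition that can replace the Laplace approximation.

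#### 2.3.3 The lower bound

A calibration posterior with the wrong limit might still select acceptable rates. Our main result excludes this.

**Theorem 3 (Calibration avoids the safe rates).** *Suppose Assumption 1 holds and Bayes fails. There are positive constants $\epsilon_1,\alpha,C,m_0$ and a sequence $m_1(n)$, determined by the model, $\pi$, $p^*$ and $\rho$, with the following property. Let $n\to\infty$, let $K$ and $m$ vary with $n$, and suppose that either*

- *(a) Bayes fails exponentially, $J/\log n\to\infty$ and $m\ge m_0$; or*
- *(b) $m\ge m_1(n)$.*

*Then for each $\epsilon\in(0,\epsilon_1]$, whp,*
$$\operatorname{err}(\bar\eta_{(K,m)})>\epsilon_1\qquad\text{and}\qquad\rho_{(K,m)}\{\eta:\operatorname{err}(\eta)\le\epsilon\}\le C\epsilon^\alpha.\tag{6}$$

Case (a) includes pooled calibration at every fixed split ratio. Case (b) corresponds to the order of limits in Lee et al., and needs no assumption on how fast Bayes fails.

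By (6), the rates with error at most $\epsilon_n$ receive vanishing posterior mass, however slowly $\epsilon_n\to0$. The model-averaged update $\int\pi_\eta\,\rho_{(K,m)}(d\eta)$, which Lee et al. propose for future study, is inconsistent as well.

The proof rests on convexity. The pooled log-likelihood is $G-F$ plus a constant, where $G$ is defined like $F$ but with the calibration posterior $\pi_1(\cdot\mid\mathbf y)$ in place of $\pi$. Near a safe rate, $F$ has slope $o(n)$. When Bayes fails, $G$ has slope of order $n$ at every rate with non-negligible likelihood. So each safe rate either has negligible likelihood or has a neighbour with much higher likelihood.

#### 2.3.4 A repair

For $t\in(0,1]$ define
$$\rho^{\,t}_{(1,J)}(\eta)\propto\rho(\eta)\int p(\mathbf y\mid\phi)^t\,\pi_\eta(d\phi),$$
and let $\bar\eta^{\,t}$ maximise the integral.

**Theorem 4 (Tempered pooled calibration).** *Suppose Assumption 1 holds and $t\to0$.*

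- *(i) If $n$ is fixed and $tJ\to\infty$, then $\|\rho^{\,t}_{(1,J)}-\rho_\infty\|_{TV}\to0$ in probability.*
- *(ii) If $n\to\infty$ and $tJ/\log n\to\infty$, then $\bar\eta^{\,t}$ and $\rho^{\,t}_{(1,J)}$ are safe.*

For example, $t=J^{-1/2}$ works at every fixed split ratio. No fixed $t$ works in all models. The proof of Theorem 3 never uses the fact that $p(\cdot\mid\phi)$ integrates to one, so it applies to $t\Delta$ after rescaling $\eta$. The example of Section 2.1 with $\eta_c<t$ then makes $\rho^{\,t}_{(1,J)}$ unsafe.

## 3 Examples

### 3.1 The posterior mean and refitting

In applications, Lee et al. often take the posterior mean $\hat\eta$ and then refit on $(\mathbf x,\mathbf y)$. Theorem 3 does not cover these two steps, but they give no general protection.

**Proposition 1.** *In the example of Section 2.1, let $\eta_{\max}=1$, let $\rho$ satisfy Assumption 1(iv), and let $J/n$ tend to a limit in $(0,\infty)$. Let $\hat\eta$ be the mean of $\rho_{(1,J)}$. Then $\rho_{(1,J)}\{\eta>\eta_c\}\to1$ and $\pi_{\hat\eta}(\{\tilde\phi\}\mid\mathbf x,\mathbf y)\to0$ in probability.*

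### 3.2 Well-specified models

Theorem 3 does not require misspecification. In Section 2.1, replace the atom by the family $1+av$ with $a$ uniform on $[-b/2,b/2]$. The model now contains the truth, and every fixed rate in $(0,1)$ is safe. Nevertheless Bayes fails (Appendix C.2), so Theorem 3(b) applies.

Even when Bayes is consistent, the sequence $J_0(n)$ in Theorem 2 has no bound that holds across models.

**Proposition 2.** *Let $J=J_n$ be any sequence, and let $\rho$ satisfy Assumption 1(iv) with $\eta_{\max}>1$. There is a well-specified countable model satisfying Assumption 1 in which Bayes is consistent, but in probability*
$$\|\rho_{(1,J)}-\rho\|_{TV}\to0\qquad\text{and}\qquad\pi_\eta\{\tilde\phi\}\to0\ \text{ for every }\eta>1.$$
*In this model $\rho_{(1,J)}$ is not safe.*

## 4 Discussion

Under Assumption 1, the pooled risk identifies a good learning rate, but the pooled loss estimates that risk through the untempered posterior of the calibration data. When that posterior loses $\tilde\phi$, Theorem 3 shows that calibration moves mass away from the rates that would have helped. Tempering the calibration likelihood is a small change, and it keeps the original target.

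Our results have several limits. The envelope condition excludes some standard models, including the normal location family on the whole line, so Theorem 2 complements Corollary 1 of Lee et al. and does not contain it. Theorem 3 uses a hyperprior whose support includes both 0 and 1. It does not cover an inconsistent Bayes posterior that keeps some mass near $\tilde\phi$. Nor does it cover blocks shorter than $m_0$, so in general it says nothing about product calibration, whose aim is prediction. We have treated power posteriors only. Semi-modular posteriors and the $\beta$-loss would need separate arguments.

## Appendix A. Preliminary results

Assumption 1 holds throughout. Constants depend only on the model, $\pi$, $p^*$ and $\rho$.

### A.1 Elementary bounds

We have $e^{u|\Delta|}\le1+u|\Delta|e^{u\bar\Delta}$, and $e^{-t\Delta}\le1-t\Delta+t^2\bar\Delta^2e^{\bar\Delta}/2$ for $0<t\le1$. Taking expectations, with Cauchy–Schwarz in the first case, gives positive constants $c_u$ and $c_0$ such that
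$$\log Ee^{u|\Delta(\phi,Z)|}\le c_u\,d(\phi),\qquad D_t(\phi)\ge tL(\phi)-c_0t^2\quad(0<t\le1).\tag{A.1}$$
Since $d$ is bounded, Assumption 1(iii) and Markov's inequality give, uniformly over probability measures $Q$,
$$Q[d]\to0\quad\text{as}\quad Q[L]\to0.\tag{A.2}$$

Let $V=\{L\le\epsilon\}$ and let $\pi_V$ be $\pi$ conditioned on $V$. For a sample $\mathbf z$ of size $r$ and any $t\ge0$, Jensen's inequality gives
$$\log\pi[1_Ve^{-t\Delta_{\mathbf z}}]\ge\log\pi(V)-t\,\pi_V[\Delta_{\mathbf z}].\tag{A.3}$$
Here $\pi_V[\Delta_{\mathbf z}]$ has mean in $[0,r\epsilon]$ and variance $O(r)$. Hence $0\le E\Gamma_n\le-\log\pi(V)+\eta_{\max}\{n\epsilon+O(\sqrt n)\}$. As $\epsilon$ is arbitrary,
$$E\,\Gamma_n=o(n).\tag{A.4}$$

Put $B=1+E\bar\Delta(Z)$. Whenever $n\to\infty$ we work on the event $\sum_i\bar\Delta(x_i)\le Bn$, which holds whp. On it, $|\Delta_{\mathbf x}|\le Bn$.

### A.2 A common form for the calibration posteriors

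Let $\mu^1,\dots,\mu^K$ be probability measures on the parameter space, possibly random but jointly independent of $\mathbf x$. Define the tilted probability measures $\mu^k_\eta\propto e^{-\eta\Delta_{\mathbf x}}\mu^k$, and
$$G(\eta)=\frac1K\sum_k\log\mu^k[e^{-\eta\Delta_{\mathbf x}}],\qquad\nu_\eta=\frac1K\sum_k\mu^k_\eta,\qquad H=K(G-F).$$
The function $G$ is smooth and convex with $G(0)=0$. Direct calculation and joint convexity of the Kullback–Leibler divergence give
$$G'(\eta)=-\nu_\eta[\Delta_{\mathbf x}],\qquad \mathrm{KL}(\nu_\eta\|\nu_0)\le\eta G'(\eta)-G(\eta),\qquad\nu_{\eta'}\le e^{2Bn|\eta'-\eta|}\nu_\eta.\tag{A.5}$$
The choice $K=1$, $\mu^1=\pi$ gives $(G,\nu_\eta)=(F,\pi_\eta)$, so (A.5) holds for that pair too.

Let $\rho_H\propto\rho e^H$, and let $\bar\eta$ be the smallest maximiser of $H$. If $\mu^k\propto e^{-t\Delta_{\mathbf y^k}}\pi$, then
$$H(\eta)=\sum_k\log\pi_\eta[e^{-t\Delta_{\mathbf y^k}}]-W,\qquad W=\sum_k\log\pi[e^{-t\Delta_{\mathbf y^k}}].\tag{A.6}$$
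So $\rho_H=\rho_{(K,m)}$ when $t=1$, and $\rho_H=\rho^{\,t}_{(1,J)}$ when $K=1$. If instead $K=1$ and $\mu^1$ is the point mass at $\tilde\phi$, then $\rho_H=\rho_\infty$.

Define the set of *relevant* rates
$$\mathcal R=\{\eta\in[0,\eta_{\max}]:H(\eta)\ge-2\log(nK)\}.$$
Since $H(0)=0$ and $|H'|\le2BnK$, we have $\int e^H\ge e^{-2B}/(nK)$. Therefore
$$\bar\eta\in\mathcal R,\qquad\rho_H(\mathcal R^c)=O(1/n).\tag{A.7}$$

The Donsker–Varadhan inequality states that $Q[f]\le\mathrm{KL}(Q\|P)+\log P[e^f]$. With $f=nD_t-t\Delta_{\mathbf x}$ and (A.5), it gives for all $\eta$
$$n\,\nu_\eta[D_t]\le(\eta-t)G'(\eta)-G(\eta)+\log T_t,\qquad T_t=\nu_0[e^{nD_t-t\Delta_{\mathbf x}}].\tag{A.8}$$
This does not need the event of Section A.1. Because $\nu_0$ is independent of $\mathbf x$, we have $ET_t=1$.

### A.3 Two lemmas

**Lemma 1 (Error and slope).** *There is a constant $C_1$ such that, as $n\to\infty$, uniformly over $\eta\in\mathcal R$ and for each fixed $t\in(0,1]$,*

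- *(a) $|G'(\eta)|/n\le C_1\,\nu_\eta[d]+o_p(1)$;*
- *(b) $\nu_\eta[L]\le c_0t+(\eta_{\max}/t)\,|G'(\eta)|/n+o_p(1)$.*

*The same bounds hold for $(F,\pi_\eta)$ uniformly over $[0,\eta_{\max}]$.*

*Proof.* On $\mathcal R$ we have $-G\le\Gamma_n+2\log(nK)/K=o_p(n)$, by (A.4). Part (b) now follows from (A.8) and (A.1), since $T_t=O_p(1)$.

For (a), let $A=\sum_i|\Delta(\cdot,x_i)|$, $u=2\eta_{\max}$ and $f=uA-nc_ud$. By (A.1), $E\,\nu_0[e^f]\le1$. Also $|G'(\eta)|\le\nu_\eta[A]$. The Donsker–Varadhan inequality and (A.5) therefore give
$$2\eta_{\max}\nu_\eta[A]\le nc_u\nu_\eta[d]+\eta_{\max}\nu_\eta[A]+o_p(n).$$
Rearranging proves (a). The last assertion is the case $K=1$, $\mu^1=\pi$, in which $H=0$ and every rate is relevant. ∎

**Lemma 2 (Relevant rates).** *Let $\mu^k\propto e^{-t\Delta_{\mathbf y^k}}\pi$, and let $g$ be a bounded function with $g\ge-D_t$. Both $t$ and $g$ may depend on $n$. Then whp, for all $\eta\in\mathcal R$,*
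$$J\,\nu_\eta[g]\ge W-4\log(nK).$$

*Proof.* Let $T(\eta)=\prod_k\pi_\eta[e^{-t\Delta_{\mathbf y^k}-mg}]$. The blocks are independent, so $E\{T(\eta)\mid\mathbf x\}\le1$. By (A.5), $T$ changes by a factor of at most $e^{2B}$ over a distance $1/(nK)$. Summing over a grid of this mesh gives $E\{\sup_\eta T\mid\mathbf x\}=O(nK)$. Hence $\sup_\eta\log T\le2\log(nK)$ whp.

Since $\mu^k_\eta\propto e^{-t\Delta_{\mathbf y^k}}\pi_\eta$, equation (A.6) and Jensen's inequality give
$$\log T(\eta)=H(\eta)+W+\sum_k\log\mu^k_\eta[e^{-mg}]\ge H(\eta)+W-J\,\nu_\eta[g].$$
Finally, $H\ge-2\log(nK)$ on $\mathcal R$. ∎

## Appendix B. Proofs of Theorems 1–4

### B.1 Proof of Theorem 1

Apply (A.8) to $(F,\pi_\eta)$ at $\eta=\tilde\eta$. As $\tilde\eta$ minimises $F$ on an interval containing $t$, we have $(\tilde\eta-t)F'(\tilde\eta)\le0$. Hence $n\pi_{\tilde\eta}[D_t]\le\Gamma_n+\log T_t$. Since $E\log T_t\le0$, this proves (5).

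By (A.1) and (A.4), $\limsup_nE\,\pi_{\tilde\eta}[L]\le c_0t$ for every $t\in(0,1]$. So $\tilde\eta$ is safe, by (A.2). Safety of $\rho_\infty$ follows from the next lemma with $\mu^1$ the point mass at $\tilde\phi$.

**Lemma 3.** *If $K=1$ and $\sup_{\eta\in\mathcal R}\nu_\eta[d]\to0$ in probability, then $\bar\eta$ and $\rho_H$ are safe.*

*Proof.* Fix $\delta\in(0,1)$ and let $I=\{\eta:|F'(\eta)|\le\delta n\}$. This is an interval, by convexity. It contains $\tilde\eta$ whp, by Lemma 1(a) and the safety of $\tilde\eta$. Lemma 1(b) with $t=\sqrt\delta$ gives
$$\sup_{\eta\in I}\pi_\eta[L]\le(c_0+\eta_{\max})\sqrt\delta+o_p(1).$$
By (A.2), it suffices to show for every $\delta$ that $\bar\eta\in I$ whp and that $\rho_H(I^c)\to0$ in probability.

Lemma 1(a) gives $\sup_{\mathcal R}|G'|=o_p(n)$. So whp $H'\le-\delta n/2$ at relevant rates to the right of $I$, and $H'\ge\delta n/2$ at relevant rates to its left. This forces $\bar\eta\in I$, and so $\bar\eta$ is safe.

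Start from any $\eta\in\mathcal R\setminus I$ and move towards $I$. Then $H$ increases, so the path stays in $\mathcal R$, and the increase has rate at least $\delta n/2$. Hence $H(\eta)\le H(\bar\eta)-\frac12\delta n\operatorname{dist}(\eta,I)$, and
$$\int_{\mathcal R\setminus I}e^H\le\frac{4e^{H(\bar\eta)}}{\delta n}.$$

Now fix $M>0$. Rates within $M/n$ of $\bar\eta$ have $H\ge-2BM$, so they are relevant for large $n$. By (A.5) their error is at most $e^{2BM}\operatorname{err}(\bar\eta)=o_p(1)$. Lemma 1(a) then gives $H'=o_p(n)$ uniformly over these rates, whence
$$\int e^H\ge\{1-o_p(1)\}\,e^{H(\bar\eta)}M/n.$$
Together with (A.7), this shows that $\rho_H(I^c)\le4(\sup\rho/\inf\rho)/(\delta M)+o_p(1)$. Let $M\to\infty$. ∎

### B.2 Proof of Theorem 2

Take $K=1$ and $\mu=\mu^1=\pi_1(\cdot\mid\mathbf y)$. Then $d\rho_{(1,J)}/d\rho_\infty=e^{G-\zeta_J}$ for a normalising constant $\zeta_J$. Let $s=\sum_i\bar\Delta(x_i)$. This random variable does not depend on $J$, and $|\Delta_{\mathbf x}|\le s$.

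Suppose Bayes is consistent, so that $E\mu[d]\to0$. We have
$$\sup_\eta|e^{G(\eta)}-1|\le\eta_{\max}e^{\eta_{\max}s}\,\mu[|\Delta_{\mathbf x}|],\qquad E\,\mu[|\Delta_{\mathbf x}|]\le nE\mu[d].\tag{B.1}$$
So $\sup|G|\to0$ in probability, which gives convergence in total variation.

Conversely, suppose the total variation distance tends to zero. The density $\rho_\infty$ is bounded below by a positive function of $s$, so $\int|e^{G-\zeta_J}-1|\,d\eta\to0$ in probability. Since $G$ is $s$-Lipschitz, this implies $\sup|G-\zeta_J|\to0$. As $G(0)=0$, it follows that $\sup|G|\to0$. Therefore
$$\mu[(e^{-\Delta_{\mathbf x}/2}-1)^2]=e^{G(1)}-2e^{G(1/2)}+1\to0$$
in probability. The left side is at least $e^{-s}\mu[\Delta_{\mathbf x}^2]/4$. So $\mu[\Delta_{\mathbf x}^2]\to0$ in probability, and also in mean because it is dominated by $s^2$. By independence of $\mu$ and $\mathbf x$,
$$E\,\mu[\Delta_{\mathbf x}^2]=E\,\mu[nd^2+n(n-1)L^2]\ge E\,\mu[d^2].$$
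Hence Bayes is consistent.

For the last assertion, choose $J_0(n)$ so that $E\mu[d]\le n^{-1}e^{-2B\eta_{\max}n}$ for all $J\ge J_0(n)$. By (A.5), $\sup_\eta\nu_\eta[d]\to0$ in probability, and Lemma 3 applies. ∎

### B.3 Proof of Theorem 3

Take $\mu^k=\pi_1(\cdot\mid\mathbf y^k)$, and let $U=\{d\le\epsilon_0\}$ be a neighbourhood that Bayes loses. In case (a), choose it to be one that is lost exponentially fast.

**Step 1: there is $a_1>0$ such that whp $\nu_\eta[d]\ge a_1$ for all $\eta\in\mathcal R$.**

In case (b), choose $m_1(n)$ so that $E\mu^1(U)\le n^{-1}e^{-2B\eta_{\max}n}$ for all $m\ge m_1(n)$. By (A.5) and Markov's inequality, $\sup_\eta\nu_\eta(U)\le1/2$ whp. So $\nu_\eta[d]\ge\epsilon_0/2$.

In case (a), write $w_m=\log\pi[e^{-\Delta_{\mathbf y^1}}]$, so that
$$w_m=\log\pi[1_Ue^{-\Delta_{\mathbf y^1}}]-\log\mu^1(U).$$
Apply (A.3) with $\epsilon<c/4$ small enough that $V\subset U$. Exponential failure then gives $w_m\ge cm/2$ with probability tending to one as $m\to\infty$. The variables $w_m/m$ are bounded in $L^2$, so there is $m_0$ with $Ew_m\ge cm/4$ for all $m\ge m_0$. Thus $EW\ge cJ/4$.

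Replacing $y_j$ by $y_j'$ changes $W$ by at most $\bar\Delta(y_j)+\bar\Delta(y_j')$. The Efron–Stein inequality gives $\operatorname{Var}W=O(J)$, so $W\ge cJ/8$ whp. Apply Lemma 2 with $t=1$ and $g=c_1d$, which (A.1) permits. Since $K\le J$ and $\log n=o(J)$, we have $\log(nK)=o(J)$. Hence $\nu_\eta[d]\ge c/(16c_1)$ on $\mathcal R$ whp.

**Step 2: there is $\gamma>0$ such that whp $|G'(\eta)|\ge\gamma n$ for all $\eta\in\mathcal R$.**

By Step 1 and (A.2), $\nu_\eta[L]\ge a_2$ on $\mathcal R$ whp, for a constant $a_2>0$. Apply Lemma 1(b) with $t=\min\{1,a_2/(3c_0)\}$, and take $\gamma=a_2t/(3\eta_{\max})$.

**Step 3: there is $a_3>0$ such that whp $\operatorname{err}(0)\ge a_3$ and $\operatorname{err}(\eta_{\max})\ge a_3$.**

First, $\operatorname{err}(0)=\pi[d]>0$, since otherwise $\pi_1(U)=1$. Next, $\operatorname{err}(1)\ge\epsilon_0/2$ whp because Bayes fails. The argument of Step 2, applied to $(F,\pi_\eta)$, gives $|F'(1)|\ge\gamma'n$ whp for some $\gamma'>0$.

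By convexity, $F'(1)\ge F(1)-F(0)\ge-\Gamma_n$, and $\Gamma_n=o_p(n)$. So $F'(1)$ is positive whp, and $F'(\eta_{\max})\ge F'(1)\ge\gamma'n$. Lemma 1(a) now gives $\operatorname{err}(\eta_{\max})\ge\gamma'/(2C_1)$ whp.

**Step 4: every relevant rate with small error has a better neighbour.**

Choose $\epsilon_1\in(0,1)$ with $\sqrt{\epsilon_1}<\min\{a_3,\gamma/(4C_1)\}$. Fix $\epsilon\le\epsilon_1$ and set $M=\log(1/\epsilon)/(4B)$. Work on the event on which Steps 2 and 3 hold and the remainder in Lemma 1(a) for $F$ is at most $\gamma/4$.

Suppose $\eta\in\mathcal R$ and $\operatorname{err}(\eta)\le\epsilon$. By (A.5), every rate within $M/n$ of $\eta$ has error at most $e^{2BM}\epsilon=\sqrt\epsilon$. By Step 3, neither endpoint is such a rate, so
$$[\eta-M/n,\ \eta+M/n]\subset(0,\eta_{\max}).$$
On this interval Lemma 1(a) gives $|F'|\le\gamma n/2$.

If $G'(\eta)\ge\gamma n$, convexity gives $G'\ge\gamma n$ to the right of $\eta$. Hence
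$$H(\eta+M/n)\ge H(\eta)+K\gamma M/2.$$
Otherwise $G'(\eta)\le-\gamma n$ by Step 2, and the same bound holds for $H(\eta-M/n)$. In either case $\eta$ does not maximise $H$. Taking $\epsilon=\epsilon_1$ and recalling that $\bar\eta\in\mathcal R$ proves the first part of (6).

For the second part, split $\mathcal R\cap\{\operatorname{err}\le\epsilon\}$ according to the sign of $G'$, and translate the two pieces by $\pm M/n$. This gives
$$\int_{\mathcal R\cap\{\operatorname{err}\le\epsilon\}}e^H\le2e^{-\gamma M/2}\int e^H=2\epsilon^{\gamma/(8B)}\int e^H.$$
With (A.7), the claim follows for $\alpha=\gamma/(8B)$ and $C=3\sup\rho/\inf\rho$. ∎

### B.4 Proof of Theorem 4

Take $K=1$ and $\mu\propto e^{-t\Delta_{\mathbf y}}\pi$, with $t\le1$.

(i) Apply (A.8) to the power posterior based on $\mathbf y$, at $\eta=t$. With (A.1) and (A.3) this gives, for every $\epsilon>0$,
$$E\mu[L]\le c_0t+\epsilon-\frac{\log\pi\{L\le\epsilon\}}{tJ}.$$
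So $E\mu[d]\to0$ by (A.2). The bound (B.1) holds for this $\mu$ and proves the claim.

(ii) Apply Lemma 2 with $g=-tL+c_0t^2$. Whp,
$$\sup_{\eta\in\mathcal R}\nu_\eta[L]\le c_0t+\frac{4\log n-W}{tJ}.$$
By (A.3), $-W/(tJ)\le\epsilon+o_p(1)$ for every $\epsilon>0$. So the supremum tends to zero in probability. Now use (A.2) and Lemma 3. ∎

## Appendix C. Calculations for the examples

Let $N=n+J$. Let $S(\eta,\tau)$ be the average of $p(\mathbf x\mid\phi)^\eta p(\mathbf y\mid\phi)^\tau$ under the rough part of the prior. Since $\sigma(u)v$ is a fair sign for every $\sigma$,
$$ES(\eta,\tau)=\Lambda(\eta)^n\Lambda(\tau)^J,\qquad\Lambda(0)=\Lambda(1)=1.\tag{C.1}$$
Put $j_N=\lceil3\log_2N\rceil$. With probability at least $1-1/N$, the $N$ covariates lie in distinct dyadic intervals at level $j_N$, and hence at all finer levels. At each such level the average over $\sigma$ is exactly $\Lambda(\eta)^n\Lambda(\tau)^J$. These levels have total weight $1/j_N$, so whp
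$$S(\eta,\tau)\ge\Lambda(\eta)^n\Lambda(\tau)^J/j_N\qquad\text{for all }\eta,\tau\ge0.\tag{C.2}$$
Write $p(\mathbf x\mid\tilde\phi)=e^{-n\kappa_n}$, where $\kappa_n=\kappa+O_p(n^{-1/2})$. The odds against $\tilde\phi$ are $S(\eta,0)e^{n\eta\kappa_n}$. Equation (4) follows from (C.1) and (C.2) with $J=0$.

### C.1 Proof of Proposition 1

The pooled likelihood is
$$p_\eta(\mathbf y\mid\mathbf x)=\frac{e^{-n\eta\kappa_n}p(\mathbf y\mid\tilde\phi)+S(\eta,1)}{e^{-n\eta\kappa_n}+S(\eta,0)}.$$

*The normalising constant.* Whp, $e^{-n\eta\kappa_n}\le\Lambda(\eta)^n$ for all $\eta\in[(1+\eta_c)/2,1]$. On this interval (C.2) gives
$$p_\eta(\mathbf y\mid\mathbf x)\ge j_N^{-1}\{1+S(\eta,0)\Lambda(\eta)^{-n}\}^{-1}.$$
The integral of the expression in braces is $O_p(1)$, by (C.1). Jensen's inequality therefore gives
$$\Big\{\int_0^1p_\eta(\mathbf y\mid\mathbf x)\,d\eta\Big\}^{-1}=O_p(\log n).\tag{C.3}$$

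*Rates below $\eta_c$.* Strong convexity gives $h(\eta)\le-c\eta(\eta_c-\eta)$ on $[0,\eta_c]$ for some $c>0$. Whp $\kappa_n\le\kappa+n^{-1/3}$. Then, for large $n$ and all $\eta\le\eta_c-n^{-1/4}$,
$$p_\eta(\mathbf y\mid\mathbf x)\le p(\mathbf y\mid\tilde\phi)+S(\eta,1)\Lambda(\eta)^{-n}\exp(-c\eta n^{3/4}/2).$$
The first term is exponentially small whp. By (C.1) and (C.3), the interval $[0,\eta_c-n^{-1/4}]$ has posterior mass $O_p(n^{-3/4}\log n)$.

*Rates near $\eta_c$.* Let $\ell_n=(\log n)^{-2}$. Densities are taken relative to the truth, so $Ep_\eta(\mathbf y\mid\mathbf x)=1$. By (C.3), the interval $[\eta_c-n^{-1/4},\eta_c+2\ell_n]$ has posterior mass $O_p(1/\log n)$. This proves the first claim. It also shows that whp
$$\hat\eta-\eta_c\ge2\ell_n\{1-o_p(1)\}-n^{-1/4}-O_p(n^{-3/4}\log n)\ge\ell_n.$$

*Refitting.* By (C.2) with $\tau=\eta$, the refitted odds against $\tilde\phi$ are at least $j_N^{-1}\exp\{Nh(\eta)-O_p(\sqrt N)\}$, uniformly in $\eta\in[0,1]$. Since $h(\hat\eta)\ge h'(\eta_c)\ell_n$ whp and $h'(\eta_c)>0$, these odds diverge at $\hat\eta$. ∎

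### C.2 The well-specified variant

Here $p(\cdot\mid\tilde\phi)=1$. For the density $1+av$, each of $L$, $d$ and $D_\eta$ with $0<\eta<1$ is continuous and strictly increasing in $|a|$, and vanishes at $a=0$. The rough densities have the values that correspond to $|a|=b$. So Assumption 1(i)–(iii) hold. Taking $t=\eta$ in (A.8) gives $E\pi_\eta[D_\eta]\le E\Gamma_n/n\to0$, so each $\eta\in(0,1)$ is safe.

For $|a|\le1/2$ we have $\log(1+av)\le av-a^2/4$. The marginal likelihood of the smooth family is therefore at most
$$b^{-1}\int_{\mathbb R}\exp\Big(a\sum_iv_i-na^2/4\Big)\,da=O_p(n^{-1/2}).$$
By (C.2), that of the rough family is at least $1/j_n$ whp. Hence Bayes fails.

### C.3 Proof of Proposition 2

Use the model of Section 2.1 with $a=0$, and change the prior on levels as follows. Let $j_n^-=\lfloor\frac12\log_2n\rfloor$ and $j_n^+=\lceil3\log_2(n+J_n)\rceil$. Choose levels $1=i_1<i_2<\cdots$ so that $j_n^-<i_{k+1}$ implies $j_n^+\le i_{k+2}$. This can be done recursively, because only finitely many $n$ satisfy the first inequality. Give level $i_k$ weight $1/\{k(k+1)\}$. All rough densities have the same excess risk $L_0>0$, so Assumption 1 holds.

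For $n\ge4$, define $k$ by $i_k\le j_n^-<i_{k+1}$. Then $k\to\infty$ and $k\le\log_2n$. The levels fall into three groups.

- The *fine* levels $i_{k+2},i_{k+3},\dots$ have total weight $1/(k+2)$. Whp they separate all $N$ covariates.
- The level $i_{k+1}$ has weight at most $k^{-2}$, and (C.1) applies to it.
- The remaining levels contain at most $2^{\sqrt n}$ distinct densities. By Hoeffding's inequality and a union bound, whp all of them have $p(\mathbf x\mid\phi)\le e^{-nL_0/2}$.

For fixed $\eta>0$, the odds against the truth are consequently
$$S(\eta,0)=\Lambda(\eta)^n\Big\{\frac1{k+2}+O_p(k^{-2})\Big\}+O_p(e^{-\eta nL_0/2}).$$
If $\eta\le1$ then $\Lambda(\eta)\le1$, and the posterior mass of the truth tends to one. In particular, Bayes is consistent. If $\eta>1$ then $\Lambda(\eta)>1$, and the posterior mass of the fine levels tends to one.

The truth gives $\mathbf y$ predictive density 1. When the covariates are separated, so does the posterior restricted to the fine levels. Thus $p_\eta(\mathbf y\mid\mathbf x)\ge1-o_p(1)$ for every $\eta>0$. This variable is non-negative with mean one, so
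$$E|p_\eta(\mathbf y\mid\mathbf x)-1|=2E\{1-p_\eta(\mathbf y\mid\mathbf x)\}_+\to0.$$
Integrating against $\rho$ and using dominated convergence gives $\|\rho_{(1,J)}-\rho\|_{TV}\to0$ in probability. Finally, $d\ge L_0$ on the rough densities, so
$$\int\operatorname{err}\,d\rho_{(1,J)}\ge L_0\,\rho\{\eta>1\}-o_p(1),$$
and $\rho_{(1,J)}$ is not safe. ∎
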